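# Adversarial Streaming $k$-PCA with a Polylogarithmic Spectral Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Given vectors $x_1,\dots,x_n\in\mathbb R^d$ in an arbitrary order, *adversarial streaming $k$-PCA* asks for the top-$k$ eigenspace of $\Sigma=\sum_t x_tx_t^\top$ in one pass and $\widetilde O(dk)$ memory. Price and Xun (2024) asked how large the spectral ratio $R=\lambda_k/\lambda_{k+1}$ must be when $k=1$, and showed that a polylogarithmic ratio suffices in that case. For general $k$, existing guarantees need a ratio polynomial in $d/k$. We show that $R=O(\log^2d)$ suffices for every $k$. More generally, our algorithm stores $O(dk\log^3d)$ numbers and, on any stream, returns with high probability a matrix $\widehat\Sigma$ with
$$0\preceq\Sigma-\widehat\Sigma\preceq O(\log^2d)\,\lambda_{k+1}I .$$
Neither bound depends on the stream length or the condition number. We also prove that constant accuracy at ratio $R$ requires $d^2R^{-O(R)}$ bits, so near-linear memory needs $R=\Omega(\log d/\log\log d)$. The algorithm parallels two principles of Düngler and Sanyal (2026) for private stochastic PCA: update all directions as one block, and refine on the component orthogonal to what has already been captured.

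## 1 Introduction

Principal Component Analysis (PCA) summarizes vectors $x_1,\dots,x_n\in\mathbb R^d$ by the leading eigenvectors of $\Sigma=\sum_tx_tx_t^\top$. The top $k$ eigenvectors occupy $dk$ numbers, whereas $\Sigma$ occupies $d^2$. Streaming $k$-PCA asks for an algorithm that reads the data once and uses little more memory than its output. We study the adversarial version, in which the vectors and their order are arbitrary.

For independent samples, Oja's algorithm solves the problem (Oja, 1982; Allen-Zhu and Li, 2017; Huang et al., 2021). For arbitrary streams, the standard tool is Frequent Directions (Liberty, 2013; Ghashami et al., 2016). With $\ell$ stored vectors, its error in operator norm is at most $\sum_{i>k}\lambda_i/(\ell-k)$. This bound charges for the whole tail of the spectrum. When the tail is flat and $\ell=\widetilde O(k)$, it is informative only if $R=\lambda_k/\lambda_{k+1}$ is $\widetilde\Omega(d/k)$.

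Price and Xun (2024) showed that a polynomial ratio is unnecessary when $k=1$. Their variant of Oja's algorithm works once $R\gtrsim\log n\log d$, and Kacham and Woodruff (2024) improved the condition to $R\gtrsim\log^2d$. Two questions remained. The first is whether a comparable result holds for $k>1$. The second is whether $R$ has to grow with $d$ at all, since the known lower bounds for unrestricted algorithms concern only errors that shrink with $R$.

**Our Contributions.** We answer both questions affirmatively.

Our first algorithm, PipeOja (Algorithm 1), runs $O(\log d)$ block iterations concurrently in a single pass. It powers the lower triangular half of the Gram matrix, which can be applied online. We show that this triangular matrix can replace the Gram matrix in subspace iteration at a polylogarithmic cost (Theorem 1).

The error of PipeOja still depends on $\lambda_1$. Our second algorithm, RPipeOja (Algorithm 2), removes that dependence. Each stage emits a stream whose second-moment matrix is exactly what the stage failed to capture, and the next stage reads that stream during the same pass (Theorem 2).

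**Corollary 1 (Informal version of Corollary 2).** *Let $X$ have rows $x_1,\dots,x_n$, and let $P$ project onto the top-$k$ eigenspace of $\Sigma$. In one pass, storing $O(dk\log^3d)$ numbers, RPipeOja finds with high probability a rank-$k$ projector $\widehat P$ such that*
$$\|X-X\widehat P\|_2\le O(\log d)\,\sigma_{k+1}(X),\qquad \|\widehat P-P\|_2\le O(\log^2d)\,\frac{\lambda_{k+1}}{\lambda_k}.$$

Our third contribution is a lower bound of $d^2R^{-O(R)}$ bits for constant accuracy (Theorem 3). For $k\le d^{1-\Omega(1)}$, the ratio at which $\widetilde O(dk)$ memory becomes sufficient is therefore $\log^{\Theta(1)}d$. We do not determine the exponent, which lies between $1$ and $2$.

Section 2 sets up the model and the two inequalities behind the upper bound. Sections 3 and 4 present the algorithms, Section 5 the lower bound, and Section 6 related work. All proofs are in Appendix C.

## 2 Problem Formulation

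Let $X\in\mathbb R^{n\times d}$ have rows $x_1^\top,\dots,x_n^\top$. Write $\Sigma=X^\top X$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $K=XX^\top$ be the Gram matrix. Fix $1\le k<d$, and let $P$ project onto $k$ leading eigenvectors of $\Sigma$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\sigma_i$ for singular values, and $G^+$ for the pseudoinverse. Throughout,
$$q:=\lceil\log_2d\rceil+1 .$$

**Definition 1 (Adversarial row stream).** The matrix $X$ is arbitrary and is fixed before the algorithm draws its random bits. The algorithm reads the rows once, in order. Its memory is the size of the state it keeps between consecutive rows.

We first count memory in real numbers. Proposition 1 gives a version in bits, which is the model of our lower bound.

### 2.1 Theoretical Warmup

With $A_t=x_tx_t^\top$, the unnormalized block form of Oja's algorithm is $Y\leftarrow Y+\eta A_tY$. Düngler and Sanyal (2026) build their private algorithms on two principles. First, they work with the block action $A_tY$ jointly, which avoids spending a fresh batch on each eigenvector. Second, once an estimate is available, they refine it using only the component of the update orthogonal to it, which sharpens the dependence on the spectrum.

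Both principles have analogues in our setting, where one part of the stream says nothing about another and fresh batches do not exist. Their analysis, however, relies on every update having the same mean, so we need a different one.

Consider what several passes would allow. Subspace iteration computes $K^q\Omega$ for a random matrix $\Omega$. If $\Pi$ projects onto the orthogonal complement of its range, the error is controlled by
$$\|\Pi K\Pi\|_2\le\|\Pi K^q\|_2^{1/q}$$
(Halko et al., 2011). The $q$-th root turns polynomial losses into constants. Each multiplication by $K$ costs a pass, because row $t$ of the product depends on later rows. We therefore keep only the half of $K$ that refers to the past.

**Definition 2 (Triangular half).** For a symmetric matrix $K$, let $\mathcal L(K)$ be the lower triangular matrix with entries $K_{ts}$ for $s<t$ and diagonal entries $K_{tt}/2$. Thus $\mathcal L(K)+\mathcal L(K)^\top=K$.

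Put $L=\mathcal L(K)$. Its eigenvalues are $\|x_t\|_2^2/2$, and they can all be tiny while $\lambda_1$ is large. Nevertheless, positivity of $L+L^\top$ preserves the inequality above up to a factor $O(q)$.

**Lemma 1.** *For every orthogonal projector $\Pi$ on $\mathbb R^n$,*
$$\|\Pi K\Pi\|_2\le8eq\,\|\Pi L^q\|_2^{1/q}.$$

This is a Landau–Kolmogorov inequality for a contraction semigroup (Kallman and Rota, 1970). We prove it by the classical Taylor polynomial method (Gorny, 1939).

Passing from $K$ to $L$ destroys low rank, but it retains enough decay in the singular values.

**Lemma 2.** *For every $i\ge1$,*
$$\sigma_i(L)\le\frac{2(\lambda_1+\dots+\lambda_k)}{i}+2q\,\lambda_{k+1}.$$

The first term is the weak-type bound for triangular truncation (Gohberg and Krein, 1970). The second is its logarithmic operator-norm bound (Kwapień and Pełczyński, 1970; Oswald and Zhou, 2015). We include short proofs of both.

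## 3 Pipelined Block Oja's

Row $t$ of $LC$ depends only on the first $t$ rows of $X$ and $C$. One multiplication by $L$ can therefore feed the next as the rows arrive. Line 3 of Algorithm 1 does not affect the returned matrix and is needed only in Section 4.

> **Algorithm 1: Pipelined Block Oja's (PipeOja)**
>
> **Input:** a row stream in $\mathbb R^d$ and a width $p$.
>
> Set $Y_0,\dots,Y_q\leftarrow0\in\mathbb R^{d\times p}$ and $G\leftarrow0\in\mathbb R^{p\times p}$. For each row $x$:
>
> 1. Draw $c_0$ uniformly from $\{-1,1\}^p$.
> 2. For $j=1,\dots,q$, set $c_j\leftarrow Y_{j-1}^\top x+\tfrac12\|x\|_2^2\,c_{j-1}$.
> 3. If $c_q\in\operatorname{range}(G)$, emit $r=\dfrac{x-Y_qG^+c_q}{\sqrt{1+c_q^\top G^+c_q}}$. Otherwise emit $r=0$.
> 4. Set $Y_j\leftarrow Y_j+xc_j^\top$ for $j=0,\dots,q$, and set $G\leftarrow G+c_qc_q^\top$.
>
> **Return** $\widehat\Sigma=Y_qG^+Y_q^\top$ in factored form.

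For $j\ge1$, the increment of $Y_j$ is $xx^\top$ applied to the average of the old and new values of $Y_{j-1}$. Hence the $Y_j$ are the Taylor coefficients, in the learning rate, of a midpoint version of block Oja's algorithm driven by the noise $xc_0^\top$. No learning rate has to be chosen.

**Lemma 3.** *Let $\Omega\in\{-1,1\}^{n\times p}$ have the successive vectors $c_0$ as rows, and let $\Pi$ project onto $\operatorname{range}(L^q\Omega)^\perp$. Then $\Sigma-\widehat\Sigma=X^\top\Pi X$. In particular, $0\preceq\widehat\Sigma\preceq\Sigma$ always.*

**Theorem 1 (Utility of Algorithm 1).** *Let $k\le m\le d$ and $p=C_1m$, where $C_1$ is the absolute constant of Fact 4. Algorithm 1 stores $O(dmq)$ numbers, and with probability at least $3/4$,*
$$\|\Sigma-\widehat\Sigma\|_2\le240\,q\left(\frac{\lambda_1+\dots+\lambda_k}{m}+q\,\lambda_{k+1}\right).$$

*Remark.* The coefficient of $\lambda_{k+1}$ is independent of $k$, which is the benefit of the block update. The first term, however, persists even when $\lambda_{k+1}=0$. Making it smaller than $\lambda_k$ can require a width that grows linearly with $\lambda_1/\lambda_k$.

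## 4 Refining on the residual for a purely spectral tail

We would like to run Algorithm 1 again on the orthogonal component $\Pi X$. The projector $\Pi$ acts on the sample space $\mathbb R^n$ and is unknown until the stream ends. However, any stream with the same second-moment matrix as $\Pi X$ serves equally well, and line 3 produces one online. Its rows are the recursive residuals of least squares (Brown et al., 1975).

**Lemma 4 (Exact residual stream).** *The rows emitted by Algorithm 1 satisfy $\sum_tr_tr_t^\top=\Sigma-\widehat\Sigma$.*

Theorem 1 holds for every stream, so it applies to this one. With $m=480kq$, a successful stage halves the excess of the error over $480q^2\lambda_{k+1}$. To make the number of stages independent of $\lambda_1$, we begin with Frequent Directions and forward the mass that it would discard.

> **Algorithm 2: Residual Pipelined Oja's (RPipeOja)**
>
> **Input:** a row stream in $\mathbb R^d$, a rank $k$, and a failure probability $\zeta\in(0,1)$.
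>
> Set $m\leftarrow480kq$ and $J\leftarrow\lceil3\ln(d/\zeta)\rceil$. If $m>d$, store and return $\Sigma$ itself. Otherwise start $J$ independent copies of Algorithm 1 with width $C_1m$, and set $F\leftarrow0$. The matrix $F$ has rank at most $k$ and is kept in factored form. For each row $x$:
>
> 1. Let $w_1,\dots,w_{k+1}$ be orthonormal leading eigenvectors of $F+xx^\top$, and let $\delta$ be its $(k+1)$-st eigenvalue.
> 2. Set $F\leftarrow F+xx^\top-\delta\sum_{i\le k+1}w_iw_i^\top$.
> 3. Feed $\sqrt\delta\,w_1,\dots,\sqrt\delta\,w_{k+1}$ to copy $1$. Feed each row emitted by copy $j<J$ immediately to copy $j+1$.
>
> **Return** $\widehat\Sigma=F+\widehat\Sigma_1+\dots+\widehat\Sigma_J$, where $\widehat\Sigma_j$ is the output of copy $j$.

**Theorem 2 (Utility of Algorithm 2).** *Algorithm 2 stores $O\big(dk\log^2d\,\log(d/\zeta)\big)$ numbers. For every stream, its output satisfies $0\preceq\widehat\Sigma\preceq\Sigma$, and with probability at least $1-\zeta$,*
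$$\|\Sigma-\widehat\Sigma\|_2\le481\,q^2\lambda_{k+1}.$$

**Corollary 2 (Low-rank approximation and $k$-PCA).** *Let $\widehat P$ project onto $k$ leading eigenvectors of $\widehat\Sigma$. On the event of Theorem 2,*
$$\|X-X\widehat P\|_2\le22\,q\,\sigma_{k+1}(X).$$
*If moreover $\lambda_k>0$ and $\lambda_k\ge R\lambda_{k+1}$ for some $R\ge1000q^2$, then*
$$\|\widehat P-P\|_2\le\min\left\{\sqrt{\frac2R},\ \frac{500q^2}{R}\right\}.$$

*Remark.* The algorithm needs no knowledge of $n$, $R$, or the scale of the data. It also accepts positive semidefinite updates of any rank, by splitting each into rank-one terms.

The memory saving does not rely on unbounded precision.

**Proposition 1 (Memory in bits).** *Suppose $n$ is known and the entries of $X$ are integers of magnitude at most $M$. For $\xi,\zeta\in(0,1/2)$, there is a one-pass algorithm with*
$$O\!\left(dk\log^3d\,\log^2\frac{ndM}{\xi\zeta}\right)$$
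*bits of memory whose output satisfies $\|\Sigma-\widehat\Sigma\|_2\le480q^2\lambda_{k+1}+2\xi\lambda_1$ with probability at least $1-\zeta$.*

## 5 A nearly logarithmic ratio is necessary

The next bound allows unlimited computation and free access to random bits.

**Theorem 3 (Memory lower bound).** *There is an absolute constant $C$ such that the following holds for all $R\ge2$ and $1\le k\le d/2$. Consider streams of at most $d^2$ rows, with integer entries of magnitude at most $d^3$, for which $\lambda_k\ge R\lambda_{k+1}$ and $0<\lambda_1\le2\lambda_k$. Suppose a one-pass algorithm with $s\ge1$ bits of memory returns, on each such stream, a rank-$k$ projector satisfying $\|\widehat P-P\|_2\le1/2$ with probability at least $2/3$. Then*
$$s\ge d^2R^{-CR}.$$

*Remark.* For fixed $c>0$, memory $d^{2-c}$ thus requires $R=\Omega(\log d/\log\log d)$. By Fact 3, a guarantee $\|\Sigma-\widehat\Sigma\|_2\le\alpha\lambda_{k+1}$ with $\alpha\ge1$ solves this problem at $R=3\alpha+1$. The same lower bound therefore applies to $\alpha$.

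The hard stream lists orthonormal bases of $\Theta(R)$ random subspaces that share one hidden direction. The proof works backwards from the end of the stream. At each step it uses the following bound on how much a random subspace can favour a small part of the sphere.

For a function $g$ on the unit sphere of $\mathbb R^D$, let $\mu(g)$ be its average, and let $\mu_V(g)$ be its average over the unit sphere of a subspace $V$.

**Lemma 5.** *Let $V$ be a uniformly random $h$-dimensional subspace of $\mathbb R^D$, where $8\le h\le D$. For every measurable $g$ with values in $[0,1]$ and every integer $1\le\ell\le h/4$,*
$$\big(\mathbb E\,\mu_V(g)^\ell\big)^{1/\ell}\le e^{\ell}\,\mu(g)^{h/(2D)}.$$

## 6 Related Work and Conclusion

**Related Work.** Analyses of streaming PCA mostly assume independent updates (Allen-Zhu and Li, 2017; Huang et al., 2021). This includes the recent gap-free analysis of Gu et al. (2026) and the private algorithms of Düngler and Sanyal (2026). The closest results for arbitrary streams are those of Price and Xun (2024) and Kacham and Woodruff (2024), which we compare with ours in Appendix B.

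Linear sketches face polynomial barriers for operator-norm problems (Li and Woodruff, 2016), and Kacham and Woodruff (2023) prove round lower bounds for adaptive linear measurements. Our state is a nonlinear, order-dependent function of the rows, so those bounds do not apply to it.

Dagan et al. (2019) obtain quadratic memory lower bounds from two-party problems on random subspaces. Klartag and Regev (2011) use restrictions of spherical sets to random subspaces in communication complexity. Lemma 5 is in the spirit of the latter work, and its change of measure is a form of the Blaschke–Petkantschin formula.

**Open Problems and Conclusion.** One pass and $\widetilde O(dk)$ memory suffice to approximate any second-moment matrix to within $O(\log^2d)\lambda_{k+1}$, and a nearly logarithmic factor is unavoidable for $k\le d^{1-\Omega(1)}$. We know of no earlier guarantee of this form. The exact factor, between $\log d/\log\log d$ and $\log^2d$, remains open. It is also open whether $O(dk)$ stored numbers are enough.

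## A Math Preliminaries

**Fact 1 (Markov's polynomial inequality; Borwein and Erdélyi, 1995).** If a real polynomial $f$ of degree at most $N$ satisfies $|f|\le M$ on $[0,T]$, then $|f'(0)|\le2N^2M/T$.

**Fact 2 (Weyl and Horn inequalities; Bhatia, 1997).** For square matrices $A,B$,
$$\sigma_i(A+B)\le\sigma_i(A)+\|B\|_2,\qquad\prod_{i\le m}\sigma_i(AB)\le\prod_{i\le m}\sigma_i(A)\sigma_i(B).$$
For symmetric matrices, $A\preceq B$ implies $\lambda_i(A)\le\lambda_i(B)$ for all $i$.

**Fact 3 (Davis–Kahan; Bhatia, 1997).** Orthogonal projectors of equal rank satisfy $\|P-P'\|_2=\|(I-P)P'\|_2$. If $P_A,P_B$ are top-$k$ projectors of symmetric matrices with $\lambda_k(A)>\lambda_{k+1}(B)$, then
$$\|P_A-P_B\|_2\le\frac{\|A-B\|_2}{\lambda_k(A)-\lambda_{k+1}(B)}.$$

**Fact 4 (Random signs; Vershynin, 2018, Theorem 4.6.1).** There is an absolute integer $C_1$ with the following property. If $U\in\mathbb R^{n\times m}$ has orthonormal columns, $p=C_1m$, and $\Omega$ is uniform on $\{-1,1\}^{n\times p}$, then $\sigma_m(U^\top\Omega)\ge\sqrt p/2$ with probability at least $0.9$.

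**Fact 5 (Gaussian matrices and caps; Davidson and Szarek, 2001; Ball, 1997).** For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the bounds $\sigma_1\le\sqrt a+\sqrt b+t$ and $\sigma_b\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$. For $u$ uniform on the unit sphere of $\mathbb R^D$ and a fixed unit vector $v$, we have $\Pr(|\langle u,v\rangle|\ge t)\le2e^{-Dt^2/2}$.

**Fact 6 (Gram matrices; Muirhead, 1982, Section 5.1; Lewandowski et al., 2009).** For real $N>\ell-1$, the integral of $(\det S)^{(N-\ell-1)/2}$ over positive definite $\ell\times\ell$ matrices with unit diagonal is
$$Z(N)=\pi^{\ell(\ell-1)/4}\prod_{i=1}^{\ell-1}\frac{\Gamma((N-i)/2)}{\Gamma(N/2)}.$$
For an integer $N\ge\ell$, the Gram matrix of $\ell$ independent uniform unit vectors in $\mathbb R^N$ has density $(\det S)^{(N-\ell-1)/2}/Z(N)$.

## B Comparisons to Prior Work

**Comparison to the rank-one algorithms.** Price and Xun (2024) obtain squared sine error $O(\log d/R)$, up to an inverse-polynomial term, when $R\gtrsim\log n\log d$. Kacham and Woodruff (2024) require $R\gtrsim\log^2d$ for arbitrary orders. Corollary 2 has the latter requirement for every $k$, and its squared error is $O(\min\{1/R,\ \log^4d/R^2\})$. This improves the accuracy even for $k=1$. Theorem 2 itself needs no assumption on the ratio.

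**Comparison to earlier lower bounds.** Price and Xun show that mergeable summaries of near-linear size need $R=\widetilde\Omega(\sqrt d)$. For unrestricted algorithms, they show that squared error below a small constant times $1/R^2$ needs $d^2/\operatorname{poly}(R)$ bits. Corollary 2 reaches that accuracy up to a factor $O(\log^4d)$. Neither of their bounds excludes constant accuracy in near-linear memory at a large constant ratio. Theorem 3 excludes it.

**Comparison to sketches for general $k$.** On a flat tail, the bound for Frequent Directions with $\ell\ge2k$ rows is of order $(d/\ell)\lambda_{k+1}$. A single block power step $\Sigma\Omega$ with $\ell$ columns can also be computed in one pass, and its range-finding bound is of order $\sqrt{d/\ell}\,\lambda_{k+1}$ (Halko et al., 2011). Theorem 2 replaces these polynomial factors by $O(\log^2d)$ with $\ell=O(k\log^3d)$ stored vectors.

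## C Proofs

### C.1 The triangular half

**Proof of Lemma 1.** For $y(s)=e^{-sL}y(0)$ we have
$$\tfrac{d}{ds}\|y(s)\|_2^2=-y(s)^\top Ky(s)\le0.$$
Hence $\|e^{-sL}\|_2\le1$ for $s\ge0$.

Fix a unit vector $w\in\operatorname{range}(\Pi)$ and any $\rho>\|\Pi L^q\|_2^{1/q}$. Let $\phi(s)=w^\top e^{-sL}w$. For $s\ge0$,
$$|\phi(s)|\le1,\qquad|\phi^{(q)}(s)|=|w^\top\Pi L^qe^{-sL}w|\le\rho^q .$$
Let $f$ be the Taylor polynomial of $\phi$ at $0$ of degree $q-1\ge1$, and put $T=q/(e\rho)$. Since $q!\ge(q/e)^q$, on $[0,T]$ we have
$$|f|\le1+\frac{(\rho T)^q}{q!}\le2.$$
Fact 1 gives $|w^\top Lw|=|f'(0)|\le4q^2/T=4eq\rho$. Therefore $w^\top Kw=2w^\top Lw\le8eq\rho$. Take the supremum over $w$ and the infimum over $\rho$. ∎

**Proof of Lemma 2.** We prove two bounds for an arbitrary positive semidefinite matrix $H$, writing $N=\mathcal L(H)$.

*(a) For every $i$, $\sigma_i(N)\le2\operatorname{tr}(H)/i$.*

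For $\tau>0$,
$$(I+\tau N)^\top(I+\tau N)=I+\tau H+\tau^2N^\top N\succeq I+\tau^2N^\top N.$$
Taking determinants and using that $N$ is triangular,
$$\prod_j\big(1+\tau^2\sigma_j(N)^2\big)\le\prod_t(1+\tau H_{tt}/2)^2\le e^{\tau\operatorname{tr}H}.$$
If $\sigma_i(N)>0$, choose $\tau=1/\sigma_i(N)$. The left side is then at least $2^i$, so $\sigma_i(N)\le\operatorname{tr}(H)/(i\ln2)$.

*(b) If $H\preceq\beta I$ and $\operatorname{tr}H\le2^j\beta$ for an integer $j\ge0$, then $\|N\|_2\le(1+3j/2)\beta$.*

We use induction on $j$. For $j=0$, we have $\|N\|_2\le\|H\|_F\le\operatorname{tr}H\le\beta$.

For $j\ge1$ and $H\ne0$, let $t$ be the first index with $\sum_{s\le t}H_{ss}>\operatorname{tr}(H)/2$. The principal submatrices $H_{<t}$ and $H_{>t}$ are at most $\beta I$ and have trace at most $2^{j-1}\beta$. Let $B$ retain the entries of $H$ with row index at least $t$ and column index at most $t$, and be zero elsewhere. Then
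$$N=\big(\mathcal L(H_{<t})\oplus0\oplus\mathcal L(H_{>t})\big)+B-\tfrac12H_{tt}e_te_t^\top .$$
The three terms have norms at most $(1+3(j-1)/2)\beta$, $\beta$, and $\beta/2$. This proves (b).

Now write $K=XPX^\top+X(I-P)X^\top$. The first summand has trace $\lambda_1+\dots+\lambda_k$, and we apply (a) to it. The second is at most $\lambda_{k+1}I$ and has trace at most $d\lambda_{k+1}\le2^{q-1}\lambda_{k+1}$. By (b), its triangular half has norm at most $2q\lambda_{k+1}$. Linearity of $\mathcal L$ and Fact 2 complete the proof. ∎

### C.2 Utility of Algorithm 1

**Proof of Lemma 3.** Let $c_{j,t}$ be the value of $c_j$ at row $t$, and let $C_j$ have rows $c_{j,t}^\top$. Just before row $t$, we have $Y_{j-1}=\sum_{s<t}x_sc_{j-1,s}^\top$. Thus
$$c_{j,t}=\sum_{s<t}K_{ts}\,c_{j-1,s}+\tfrac12K_{tt}\,c_{j-1,t}.$$
This says $C_j=LC_{j-1}$, so $C_q=L^q\Omega$. At the end of the stream, $Y_q=X^\top C_q$ and $G=C_q^\top C_q$. Hence
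$$\widehat\Sigma=X^\top C_q(C_q^\top C_q)^+C_q^\top X=X^\top(I-\Pi)X.\qquad∎$$

**Proof of Theorem 1.** The state has $(q+1)dp+p^2=O(dmq)$ entries. Appending zero rows does not change the output, so assume $n\ge m$. Put
$$\rho=2e\left(\frac{\lambda_1+\dots+\lambda_k}{m}+q\lambda_{k+1}\right).$$

*Step 1: $L^q$ is close to rank $m$.* Lemma 2 gives $\sigma_i(L)\le(m/i)(\rho/e)$ for $i\le m$. Since $m!\ge(m/e)^m$, we get $\prod_{i\le m}\sigma_i(L)\le\rho^m$. By Fact 2,
$$\sigma_m(L^{q-1})^m\le\prod_{i\le m}\sigma_i(L^{q-1})\le\rho^{m(q-1)}.$$
Let $U$ contain $m$ leading right singular vectors of $L^{q-1}$, and set $E=L^q(I-UU^\top)$. Neither matrix depends on $\Omega$. Because $m\le d$,
$$\|L\|_F\le\operatorname{tr}K\le\lambda_1+\dots+\lambda_k+d\lambda_{k+1}\le\frac{d\rho}{2e}.$$
Consequently,
$$\|E\|_F\le\|L\|_F\,\|L^{q-1}(I-UU^\top)\|_2\le\frac{d\rho^q}{2e}.$$

*Step 2: the random block captures the rank-$m$ part.* This is the range-finder argument of Halko et al. (2011). We have $\mathbb E\|E\Omega\|_F^2=p\|E\|_F^2$. By Markov's inequality and Fact 4, with probability at least $1-1/16-1/10>3/4$,
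$$\|E\Omega\|_F\le4\sqrt p\,\|E\|_F\quad\text{and}\quad\sigma_m(U^\top\Omega)\ge\sqrt p/2.$$
Let $\Pi$ be as in Lemma 3. Then
$$0=\Pi L^q\Omega=\Pi L^qU\,(U^\top\Omega)+\Pi E\Omega.$$
On the event above, $U^\top\Omega$ has full row rank, so $\Pi L^qU=-\Pi E\Omega\,(U^\top\Omega)^+$. Using $2^q\ge2d$,
$$\|\Pi L^q\|_2\le\|\Pi L^qU\|_2+\|E\|_2\le9\|E\|_F\le2d\rho^q\le(2\rho)^q.$$

*Step 3: return to $\Sigma$.* By Lemmas 3 and 1,
$$\|\Sigma-\widehat\Sigma\|_2=\|\Pi X\|_2^2=\|\Pi K\Pi\|_2\le16eq\rho.$$
The claim follows from $32e^2<240$. ∎

### C.3 Utility of Algorithm 2

**Proof of Lemma 4.** Fix $v\in\mathbb R^d$, and let
$$S_t=\min_{\beta\in\mathbb R^p}\sum_{s\le t}\big(x_s^\top v-c_{q,s}^\top\beta\big)^2.$$
Then $S_0=0$, and $S_n=\|\Pi Xv\|_2^2=v^\top(\Sigma-\widehat\Sigma)v$ by Lemma 3.

Let $Y_q$ and $G$ denote the state just before row $t$, and write $c=c_{q,t}$. The sum over $s<t$ equals
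$$S_{t-1}+(\beta-\widehat\beta)^\top G(\beta-\widehat\beta),\qquad\widehat\beta=G^+Y_q^\top v.$$
With $a=(x_t-Y_qG^+c)^\top v$, it follows that
$$S_t-S_{t-1}=\min_{\gamma\in\mathbb R^p}\big\{\gamma^\top G\gamma+(a-c^\top\gamma)^2\big\}.$$
If $c\notin\operatorname{range}(G)$, some $\gamma\in\ker G$ has $c^\top\gamma=a$, and the minimum is $0$. Otherwise it is attained at $\gamma=aG^+c/(1+c^\top G^+c)$ and equals $a^2/(1+c^\top G^+c)$.

In both cases $S_t-S_{t-1}=(r_t^\top v)^2$. Summing over $t$ proves the identity, since $v$ was arbitrary. ∎

**Proof of Theorem 2.** If $m>d$, the output is exact and $d^2\le480dkq$. Otherwise the memory is $O(dk+Jdmq)$, as claimed.

*The initial stage.* We follow the analysis of Frequent Directions (Ghashami et al., 2016). Each update leaves $F$ positive semidefinite and of rank at most $k$. The stream fed to copy $1$ has second-moment matrix $\Sigma_0=\Sigma-F$, so $0\preceq\Sigma_0\preceq\Sigma$.

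Let $\Delta$ be the sum of all the values $\delta$. Each step contributes $\delta$ times a projector of rank $k+1$ to $\Sigma_0$. Hence $\|\Sigma_0\|_2\le\Delta$, and
$$(k+1)\Delta=\operatorname{tr}(P\Sigma_0)+\operatorname{tr}((I-P)\Sigma_0)\le k\Delta+\sum_{i>k}\lambda_i.$$
It follows that $\|\Sigma_0\|_2\le d\lambda_{k+1}$.

*The refinement stages.* Let $\Sigma_j$ be the second-moment matrix of the stream emitted by copy $j$. Lemmas 3 and 4 give
$$\Sigma_j=\Sigma_{j-1}-\widehat\Sigma_j,\qquad0\preceq\Sigma_j\preceq\Sigma_{j-1}\preceq\Sigma.$$
In particular, $\Sigma-\widehat\Sigma=\Sigma_J$ and $\lambda_{k+1}(\Sigma_j)\le\lambda_{k+1}$.

Condition on all random signs of copies $1,\dots,j-1$. This fixes the entire input of copy $j$, whose own signs remain independent. By Theorem 1 with $m=480kq$, with conditional probability at least $3/4$,
$$\|\Sigma_j\|_2\le\tfrac12\|\Sigma_{j-1}\|_2+240q^2\lambda_{k+1}.$$
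Define $z_j=\max\{0,\ \|\Sigma_j\|_2-480q^2\lambda_{k+1}\}$. Then $z_j\le z_{j-1}$ always, and $z_j\le z_{j-1}/2$ with conditional probability at least $3/4$. Therefore
$$\mathbb Ez_J\le(5/8)^Jd\lambda_{k+1}\le\zeta\lambda_{k+1}.$$
Markov's inequality gives $z_J\le\lambda_{k+1}$ with probability at least $1-\zeta$. When $\lambda_{k+1}=0$, this holds surely. ∎

**Proof of Corollary 2.** Let $\varepsilon=481q^2\lambda_{k+1}$. Since $\Sigma-\varepsilon I\preceq\widehat\Sigma\preceq\Sigma$, we have $\lambda_i-\varepsilon\le\lambda_i(\widehat\Sigma)\le\lambda_i$. Thus
$$\|X-X\widehat P\|_2^2=\|(I-\widehat P)\Sigma(I-\widehat P)\|_2\le\lambda_{k+1}+\varepsilon\le(22q)^2\lambda_{k+1}.$$

Under the ratio assumption, Fact 3 gives
$$\|\widehat P-P\|_2\le\frac{\varepsilon}{\lambda_k-\lambda_{k+1}}\le\frac{481q^2}{R-1}\le\frac{500q^2}{R}.$$
Moreover $\varepsilon\le\lambda_k/2$, so $(\lambda_k/2)\widehat P\preceq\widehat\Sigma\preceq\Sigma$. Multiplying by $I-P$ on both sides gives $(\lambda_k/2)\|(I-P)\widehat P\|_2^2\le\lambda_{k+1}$, which is the remaining bound. ∎

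**Proof of Proposition 1.** If $480kq>d$, store $\Sigma$ exactly. Assume $X\ne0$, so that $\lambda_1\ge1$. Set
$$J=\left\lceil3\ln\frac1{\xi\zeta}\right\rceil,\qquad\nu=\frac{\xi}{1000q^2J},\qquad\tau=\frac1{\lceil4\sqrt{nd}/\nu\rceil}.$$
Omit the initial stage of Algorithm 2 and feed the input directly to the first of $J$ copies. Round every emitted row to $\tau\mathbb Z^d$, keep all states exactly, and return $\widehat\Sigma=\sum_j\widehat\Sigma_j$.

*Accuracy.* Let $\Sigma_0=\Sigma$, and let $\Sigma_j$ be the second-moment matrix of the rounded output of copy $j$. Write $\Sigma_j=\Sigma_{j-1}-\widehat\Sigma_j+N_j$. Rounding changes the matrix of emitted rows by at most $\nu/4$ in operator norm, so
$$\|N_j\|_2\le\tfrac\nu2\|\Sigma_{j-1}\|_2^{1/2}+\tfrac{\nu^2}{16}.$$
By induction, $\|N_j\|_2\le\nu\lambda_1$ and $\Sigma_j\preceq\Sigma+j\nu\lambda_1I\preceq2\lambda_1I$. Hence
$$\lambda_{k+1}(\Sigma_j)\le\lambda':=\lambda_{k+1}+J\nu\lambda_1.$$
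Define $z_j=\max\{0,\ \|\Sigma_j\|_2-480q^2\lambda'-j\nu\lambda_1\}$. As before, $z_j$ never increases, and it halves with conditional probability at least $3/4$. Since $z_0\le\lambda_1$, we have $z_J\le\xi\lambda_1$ with probability at least $1-\zeta$. On this event,
$$\|\Sigma-\widehat\Sigma\|_2=\Big\|\Sigma_J-\sum_jN_j\Big\|_2\le480q^2\lambda_{k+1}+\xi\lambda_1+(480q^2+2)J\nu\lambda_1.$$
The last term is at most $\xi\lambda_1$.

*Memory.* Each copy reads $n$ rows from $\tau\mathbb Z^d$, each of norm at most $\sqrt{2nd}\,M$. By the recursion in the proof of Lemma 3, every stored entry is an integer multiple of $(\tau^2/2)^{2q}$ and has magnitude $(ndM)^{O(q)}$. It therefore needs $O(q\log(ndM/\tau))$ bits. There are $O(Jdkq^2)$ entries. ∎

### C.4 Proofs for the lower bound

**Proof of Lemma 5.** The case $\ell=1$ is immediate, so let $\ell\ge2$. Draw $V$, and then draw $u_1,\dots,u_\ell$ independently from its unit sphere.

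Their joint law is rotation invariant, and such a law is determined by the law of the Gram matrix $S$. By Fact 6, its density relative to $\ell$ independent uniform unit vectors in $\mathbb R^D$ is
$$w=\frac{Z(D)}{Z(h)}(\det S)^{(h-D)/2}.$$
Write $\mathbb E_0$ for expectation under the independent law, and set $\theta=h/(2D)$. By Hölder's inequality and $g^{1/\theta}\le g$,
$$\mathbb E\,\mu_V(g)^\ell=\mathbb E_0\Big[w\prod_ig(u_i)\Big]\le\mu(g)^{\theta\ell}\,\big(\mathbb E_0w^{1/(1-\theta)}\big)^{1-\theta}.$$

Put $N=D+\frac{h-D}{1-\theta}=\frac{h}{2(1-\theta)}\ge h/2$. The function $Z$ is decreasing because $\det S\le1$. Fact 6 therefore gives
$$\big(\mathbb E_0w^{1/(1-\theta)}\big)^{1-\theta}=\frac{Z(D)^\theta Z(N)^{1-\theta}}{Z(h)}\le\frac{Z(h/2)}{Z(h)}.$$

Let $\psi=\Gamma'/\Gamma$, which satisfies $\psi'(x)\le2/x$ for $x\ge1$. For $y\in[h/2,h]$ and $i<\ell$, we have $(y-i)/2\ge h/8\ge1$. Hence
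$$-\frac{d}{dy}\ln Z(y)=\frac12\sum_{i<\ell}\Big[\psi\Big(\frac y2\Big)-\psi\Big(\frac{y-i}2\Big)\Big]\le\sum_{i<\ell}\frac{4i}{h}\le\frac{2\ell^2}{h}.$$
Integrating over $[h/2,h]$ gives $Z(h/2)/Z(h)\le e^{\ell^2}$. Taking $\ell$-th roots proves the lemma. ∎

**Proof of Theorem 3.** Set
$$T=\lceil40R\rceil,\qquad D=d-k+1\ge d/2,\qquad h=\lfloor D/T\rfloor.$$
The claim is trivial if $d^2\le R^{CR}$. By taking $C$ large, we may thus assume $d\ge100T^2$. In particular, $h\ge8$ and $h\ge D/(2T)$.

*Step 1: the hard stream.* Write $\mathbb R^d=\mathbb R^D\oplus\mathbb R^{k-1}$. The stream begins with $T$ copies of each standard basis vector of $\mathbb R^{k-1}$.

Draw $u$ uniformly from the unit sphere of $\mathbb R^D$. Given $u$, draw independent uniform $(h-1)$-dimensional subspaces $W_1,\dots,W_T$ of $u^\perp\subset\mathbb R^D$, and put $V_j=\operatorname{span}(u)\oplus W_j$. Block $j$ of the stream is an orthonormal basis of $V_j$, chosen as a fixed measurable function of $V_j$ alone. The second-moment matrix of the stream is
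$$TP_\star+\sum_jP_{W_j},\qquad P_\star=uu^\top\oplus I_{k-1},$$
where $P_{W_j}$ projects onto $W_j$.

Realize $W_j$ as the range of a standard Gaussian $(D-1)\times(h-1)$ matrix $G_j$. By Fact 5, except with probability $(T+1)e^{-(D-1)/32}\le0.1$,
$$\min_j\sigma_{h-1}(G_j)\ge\tfrac12\sqrt{D-1},\qquad\big\|[G_1\ \cdots\ G_T]\big\|_2\le3\sqrt{D-1}.$$
Since $P_{W_j}\preceq G_jG_j^\top/\sigma_{h-1}(G_j)^2$, on this event $\|\sum_jP_{W_j}\|_2\le36$.

Round all entries to multiples of $d^{-3}$. At most $d$ rows change, so the second-moment matrix moves by at most $2\sqrt T\,d^{-2}+d^{-4}\le0.1$. On the event above, the rounded stream has
$$T-0.1\le\lambda_k\le\lambda_1\le T+0.1,\qquad\lambda_{k+1}\le36.1,$$
and Fact 3 gives $\|P-P_\star\|_2\le0.01$. After scaling by $d^3$, it meets all conditions of the theorem.

*Step 2: a successful output locates $u$.* Let $H$ be the $\mathbb R^D$ block of $\widehat P$, and let $v$ be a leading unit eigenvector of $H$. If $\|\widehat P-P_\star\|_2\le0.51$, then
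$$\langle u,v\rangle^2\ge v^\top Hv-0.51\ge u^\top Hu-0.51\ge1-0.51^2-0.51>1/5.$$
So the event $\mathcal E=\{\langle u,v\rangle^2\ge1/5\}$ has probability at least $0.9\cdot2/3>1/2$. Fix the algorithm's random bits so that this still holds. The state after block $j$ is now a function $f_j(a,V_j)$ of the previous state $a$ and of $V_j$, and $v$ is a function of the final state.

*Step 3: backward recursion.* For each of the at most $2^s$ states $a$, let $g_{j,a}(u)$ be the probability of $\mathcal E$, given $u$, when the algorithm is started in state $a$ after block $j$. Define $\alpha_j=\max_a\mu(g_{j,a})$. Step 2 and Fact 5 give
$$\alpha_0\ge1/2,\qquad\alpha_T\le2e^{-D/10}\le e^{-D/20}.$$
The blocks are independent given $u$, so
$$g_{j-1,a}(u)=\mathbb E\big[g_{j,f_j(a,V_j)}(u)\mid u\big].$$
By rotation invariance, the pair $(u,V_j)$ can also be generated by drawing a uniform subspace $V$ first and then a uniform unit vector in it. Therefore, for any integer $1\le\ell\le h/4$,
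$$\mu(g_{j-1,a})=\mathbb E\,\mu_V\big(g_{j,f_j(a,V)}\big)\le\Big(\sum_b\mathbb E\,\mu_V(g_{j,b})^\ell\Big)^{1/\ell}\le2^{s/\ell}e^\ell\alpha_j^\theta.$$
The last step is Lemma 5, with $\theta=h/(2D)\in[1/(4T),1/2]$.

Take $\ell=\lceil\sqrt s\rceil\le2\sqrt s$. If $\ell>h/4$, then $\sqrt s\ge d/(32T)$. Otherwise $\ln\alpha_{j-1}\le3\sqrt s+\theta\ln\alpha_j$ for every $j$, and iterating gives
$$-\ln2\le\ln\alpha_0\le6\sqrt s-(4T)^{-T}D/20.$$
Since $s\ge1$, both cases imply $\sqrt s\ge d\,(4T)^{-T}/280$. Finally, $T\le41R$ and $R\ge2$, so $s\ge d^2R^{-CR}$ for a sufficiently large absolute constant $C$. ∎
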